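# Limits of Density Corrected Sparse Recovery when All Sparse Vectors Must Be Recovered

Claude

*Autonomous unpublished manuscript*

## Abstract

Density correction recovers an $s$-sparse vector from $d$ clusters of noisy features, with a proven sample complexity of $O(s^2\log d)$. We determine how far this can be improved when one feature matrix must serve all sparse vectors. Suppose that the cluster centers and the feature noise are Gaussian, the clusters are known, the labels are noiseless, and each cluster average has noise variance $\nu$. Let $s\to\infty$, $d/s\to\infty$ and $n\gg(1+\nu)s\log(d/s)$, and put $\kappa=\sqrt{2\nu s\log(d/s)/n}$. We prove that the best uniform relative error is asymptotically $2\kappa$ in Euclidean norm, and is $\kappa$ even on one prescribed coordinate. When $\nu s\to\infty$, recovering the supports of all $s$-sparse sign vectors has a sharp threshold at $n=4\nu s^2\log(d/s)$. The lower bounds hold for every decoder and are attained in polynomial time. Density correction itself attains the support threshold as $\nu$ and the restricted isometry constant of the centers tend to zero.

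## 1 Introduction

A main attraction of the restricted isometry property (R.I.P.) is uniformity: once a matrix has it, that matrix recovers every sparse vector. The property fails when features come in clusters of near duplicates. [Lin *et al.*, 2015] handle this case by assuming R.I.P. only for the unobserved cluster centers. Their Density Corrected Sparse Recovery (DCSR) algorithm averages each cluster, estimates the noise variance of the average, and removes the resulting bias from iterative hard thresholding.

For a unit vector, their error bound is of order $\sqrt{s^2\log d/n}$. They attribute the second factor of $s$ to the uncertainty of the centers, which their proof must control on all supports at once. For a vector with entries of equal size, this bound certifies the exact support only when $n\gtrsim s^3\log d$.

In this paper we ask what controlling all supports really costs. The features are drawn once, and a decoder must then succeed on the labels of every sparse vector. Let $\nu$ be the noise variance of a cluster average and let $\kappa=\sqrt{2\nu s\log(d/s)/n}$. Take Gaussian centers and noise, known clusters and noiseless labels, with $s\to\infty$, $d/s\to\infty$ and $n\gg(1+\nu)s\log(d/s)$. We obtain the following optimal values, to leading order.

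| Worst case over all vectors | Optimal value |
|---|---|
| Euclidean error | $2\kappa\lVert w\rVert$ |
| Error on one given coordinate, or $\ell_\infty$ error | $\kappa\lVert w\rVert$ |
| Missed support indices of a sign vector | $4\nu s^2\log(d/s)/n$, rounded down |

So the Euclidean bound of [Lin *et al.*, 2015] improves by a factor of order $\sqrt s$, and it stops at an explicit constant. For uniform support recovery at a fixed noise level, $s^3$ improves to $s^2$ and no further. In contrast, $O(s\log d)$ samples recover the support of a sign vector fixed in advance.

The quadratic lower bound rests on a general statement: under Gaussian matrix noise, a union bound over supports is essentially lossless for every decoder. To succeed on all binary sparse vectors, a decoder must fail on most of them with probability at most $\binom ds^{-1+o(1)}$ each.

Section 2 discusses earlier results and Section 3 defines the model. Section 4 gives the algorithms. Section 5 proves the upper and lower bounds, and Section 6 concludes.

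## 2 Related Work

Sharp rates for regression with a noisy design are known for a vector fixed before the noise is drawn. [Loh and Wainwright, 2012] obtain the Euclidean rate $\sqrt{s\log d/n}$ with a corrected loss, and [Chen and Caramanis, 2013] obtain support recovery. [Rosenbaum and Tsybakov, 2013] prove error bounds that scale with $\|w\|_1$. [Belloni *et al.*, 2017] replace $\|w\|_1$ by $\|w\|_2$ and prove minimax lower bounds, of order $(\|w\|_2+1)\sqrt{\log(d/s)/n}$ in $\ell_\infty$.

Our uniform $\ell_\infty$ lower bound is larger by a factor of $\sqrt s$, and it shows that the $\|w\|_1$ scaling is necessary for a uniform guarantee. The order of the rate in our Theorem 1(a) is the familiar one from these works. The uniform bounds of [Herman and Strohmer, 2010] allow worst-case perturbations and do not vanish as $n$ grows.

Quadratic lower bounds for uniform support recovery are known in other models. [Acharya *et al.*, 2017] prove one for one-bit measurements. The closest work is [Chen *et al.*, 2026], where the design is known and both the signal and the label noise are adversarial. They show that optimal $\ell_\infty$ recovery needs $\Omega(s^2)$ samples and is possible with $O(s^2\log(d/s))$. Both lower bounds use two admissible inputs with identical observations. For a fixed R.I.P. center matrix with noiseless labels there is no such pair, so we need a different argument. In our model we obtain the logarithm and the leading constant. We do not address the logarithmic gap in theirs.

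Our main tool is the extension by [Neeman, 2014] of Borell's Gaussian noise stability theorem. The Euclidean lower bound uses the planting method [Achlioptas and Coja-Oghlan, 2008], a converse of all-or-nothing type [Reeves *et al.*, 2019], and a random energy model calculation [Derrida, 1981]. We prove the versions of these three that we need. The upper bounds use the usual analysis of iterative hard thresholding [Blumensath and Davies, 2009] and soft thresholding at the level of [Donoho and Johnstone, 1994].

## 3 Notations and Backgrounds

Let $\bar X\in\mathbb R^{n\times d}$ be the matrix of cluster centers. Cluster $C_i$ contains $k_i\ge2$ features. For an $s$-sparse vector $w$ we observe
$$X_j=\bar X_i+\epsilon_j\quad(j\in C_i),\qquad y=\bar Xw .$$
The cluster averages and densities are
$$\hat X_i=\frac1{k_i}\sum_{j\in C_i}X_j,\qquad \hat\nu_i=\frac{1}{nk_i(k_i-1)}\sum_{j\in C_i}\|X_j-\hat X_i\|^2 ,$$
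and $\theta=\hat X-\bar X$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $[w]_F$ for the truncation of $w$ to $F$, and $D(\cdot)$ for a diagonal matrix. The standard normal tail is $\bar\Phi$, and $C$ denotes absolute constants. For a square matrix, let $\|M\|_{(q)}=\max_{|F|\le q}\|M_{F,F}\|$. We assume $d\ge3s$ and call $V\in\mathbb R^{n\times d}$ *$\delta$-R.I.P.* if $\|V^{\mathrm T}V/n-I\|_{(3s)}\le\delta$.

**Model G.** The entries of $\bar X$ are $\mathcal N(0,1)$, the noise entries in cluster $i$ are $\mathcal N(0,\sigma_i^2)$, and all are independent. Also $\sigma_i^2/k_i=\nu>0$ for every $i$.

**Model R.** The matrix $\bar X$ is deterministic and $\delta$-R.I.P. The noise entries are independent and centered, and those in cluster $i$ satisfy $\mathrm Ee^{t\epsilon}\le e^{t^2\sigma_i^2/2}$ for all $t$. Also $\sigma_i^2/k_i\le\nu\le1$ for every $i$.

Put
$$L=\log(d/s),\qquad \Lambda=s\log(ed/s),\qquad \kappa=\sqrt{2\nu sL/n}.$$
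Asymptotic statements refer to sequences of problems, along which $\nu$ may vary, such that
$$s\to\infty,\qquad d/s\to\infty,\qquad \frac{n}{(1+\nu)sL}\to\infty. \tag{1}$$
In particular $\kappa\to0$.

A *decoder* is a measurable map from $(X,y)$ to a vector $\hat w$, or to an index set $\hat S$ with $|\hat S|\le s$. It sees one label vector at a time. It may know $s$, the clusters and the noise levels. It may also use an independent random seed, drawn once. Its uniform errors are
$$E_2=\sup_{w}\frac{\|\hat w(X,\bar Xw)-w\|}{\|w\|},\qquad E_\infty=\sup_{w}\frac{\|\hat w(X,\bar Xw)-w\|_\infty}{\|w\|},$$
where $w$ ranges over nonzero $s$-sparse vectors, and
$$E_0=\max\big\{|\mathrm{supp}(w)\setminus\hat S(X,\bar Xw)| : w\in\{0,\pm1\}^d,\ \|w\|_0=s\big\}.$$

The following standard Gaussian conditioning separates what a decoder knows from what it does not.

**Proposition 1.** *In Model G, let $A=\hat X/\sqrt{1+\nu}$ and $Z=(\nu\bar X-\theta)/\sqrt{\nu(1+\nu)}$. Both have independent standard normal entries, $Z$ is independent of $X$, and*
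$$\tilde y\triangleq\sqrt{\frac{1+\nu}{\nu}}\;y=\frac{Aw}{\sqrt\nu}+Zw . \tag{2}$$

*Proof.* The variances and Eq. (2) follow by substitution. The entries of $Z$ are uncorrelated with those of $\hat X=\bar X+\theta$ and with the residuals $X_j-\hat X_i$. All these variables are jointly Gaussian, and $\hat X$ and the residuals determine $X$. □

For one fixed $w$, Eq. (2) is ordinary regression with Gaussian noise. In the uniform problem, a single matrix $Z$ generates the noise for every $w$.

## 4 Density Correction for Uniform Recovery

With unit step size, the DCSR update of [Lin *et al.*, 2015] is
$$b_t=w_{t-1}+\frac1n\hat X^{\mathrm T}(y-\hat Xw_{t-1})+D(\hat\nu)w_{t-1}. \tag{3}$$
In Model G we have $\mathrm E[\bar X\mid X]=\hat X/(1+\nu)$. Regression calibration [Carroll *et al.*, 2006] then suggests
$$b_t=w_{t-1}+\frac1n\hat X^{\mathrm T}\Big(y-\frac{\hat Xw_{t-1}}{1+\nu}\Big). \tag{4}$$

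**Algorithm 1** Corrected thresholding

1. **Input:** $X$, $y$, the clusters, $s$, $\nu$, a constant $\eta\in(0,1)$, and $T\ge1+\log_2(1/\kappa)$.
2. Set $w_0=0$.
3. For $t=1,\dots,T$, compute $b_t$ by Eq. (3) or Eq. (4). Let $S_t$ index its $s$ largest entries in absolute value, and set $w_t=[b_t]_{S_t}$.
4. Set $\tau=(1+\eta)\kappa\|w_T\|/\sqrt s$.
5. **Output:** $S_T$ for support recovery, $b_T$ for $\ell_\infty$ recovery, and the entrywise soft thresholding $\mathrm{sign}(b_T)(|b_T|-\tau)_+$ for Euclidean recovery.

With Eq. (3), the set $S_T$ is exactly the support selected by DCSR.

Both updates satisfy
$$b_t-w=B(w_{t-1}-w)-(N+Q)w \tag{5}$$
with matrices that do not depend on $w$. For Eq. (3), substituting $y=\hat Xw-\theta w$ gives
$$N=\frac{\bar X^{\mathrm T}\theta}{n},\qquad Q=\frac{\theta^{\mathrm T}\theta}{n}-D(\hat\nu),\qquad B=I-\frac{\bar X^{\mathrm T}\bar X}{n}-N-N^{\mathrm T}-Q .$$
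For Eq. (4), Proposition 1 gives $N=-\sqrt\nu A^{\mathrm T}Z/n$, $Q=0$ and $B=I-A^{\mathrm T}A/n$.

**Remark 1** We take the clusters as given, which only strengthens the lower bounds. If $\delta\le1/8$, $\max_i\sigma_i^2\le1/4$ and $n\gg\log\sum_ik_i$, they can be found from pairwise distances as in [Lin *et al.*, 2015]. Indeed, $\|X_j-X_l\|^2/n$ has mean at most $1/2$ within clusters and at least $7/4$ across clusters. By Bernstein's inequality and a union bound, the threshold $1$ separates the two cases with probability tending to one.

## 5 Theoretical Analysis

We use four standard facts. For (i), (ii), and the net and Bernstein bounds below, see [Vershynin, 2018]. Part (iii) is the Neyman–Pearson lemma. Part (iv) is the soft-maximum form of the Sudakov–Fernique inequality [Chatterjee, 2005].

**Lemma 1.**

*(i) If $f$ is $K$-Lipschitz and $g$ is standard Gaussian, each tail of $f(g)-\mathrm Ef(g)$ beyond $x\ge0$ has probability at most $e^{-x^2/(2K^2)}$.*

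*(ii) If $n\ge\Lambda$, a standard Gaussian $n\times d$ matrix is $C\sqrt{\Lambda/n}$-R.I.P. with probability at least $1-e^{-\Lambda}$.*

*(iii) A set of measure at least $\bar\Phi(t)$ under $\mathcal N(\mu,R^2I)$ has measure at least $\bar\Phi(t+\|\mu-\mu'\|/R)$ under $\mathcal N(\mu',R^2I)$.*

*(iv) If centered Gaussian vectors $G,G'$ satisfy $\mathrm E(G_i-G_j)^2\ge\mathrm E(G'_i-G'_j)^2$ for all $i,j$, then $\mathrm E\log\sum_ie^{G_i}\ge\mathrm E\log\sum_ie^{G'_i}$.*

**Lemma 2** ([Neeman, 2014], Theorem 1.4 of the arXiv version)**.** *Let $G_1,\dots,G_k\in\mathbb R^n$ be centered and jointly Gaussian with covariance $M\otimes I_n$, where $M$ is positive semidefinite with unit diagonal and nonnegative entries. For measurable sets $A_i\subset\mathbb R^n$,*
$$\mathrm P(G_i\in A_i\text{ for all }i)\le\mathrm P(G_i\in H_i\text{ for all }i),$$
*where $H_i=\{x:x_1\le t_i\}$ has the same standard Gaussian measure as $A_i$.*

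We begin with what can be achieved.

**Theorem 1.** *(a) In Model R, suppose $\delta\le1/8$ and $n\ge C\Lambda$. With probability at least $1-e^{-\Lambda}$, the DCSR iterates satisfy*
$$\|w_t-w\|\le\big(2^{-t}+C\sqrt{\nu\Lambda/n}\big)\|w\| \tag{6}$$
*for all $s$-sparse $w$ and all $t$.*

*(b) Assume (1) and fix $\eta\in(0,1)$. Use either Eq. (4) in Model G, or Eq. (3) in Model R with $\delta\to0$ and $\nu\to0$. With probability tending to one, the respective outputs of Algorithm 1 satisfy*
$$E_2\le(2+3\eta)\kappa,\qquad E_\infty\le(1+\eta)\kappa,\qquad E_0\le(1+\eta)\,2s\kappa^2 .$$

*Proof.* In Model G we condition on $A$, which by Lemma 1(ii) we may take to be $\delta$-R.I.P. with $\delta\to0$. In both cases $N=V^{\mathrm T}\Theta/n$, where $V$ is $\delta$-R.I.P. and $\Theta$ has independent centered entries with subgaussian variance proxy $\nu$.

*Noise bounds.* Let $K$ be an integer and $q\le\min(Ks,d)$. Splitting a $q$-sparse unit vector $u$ into $K$ pieces of size at most $s$ shows that $\|Vu\|^2\le(1+K\delta)n$. Hence, for a unit vector $v$, the variable $u^{\mathrm T}Nv$ has variance proxy $\nu(1+K\delta)/n$.

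There are at most $(ed/q)^q$ supports of size $q$. For $h<1/2$, the unit sphere on each has an $h$-net of size at most $(3/h)^q$. A union bound over supports and pairs of net points gives, with probability at least $1-e^{-x}$,
$$\|N\|_{(q)}\le\frac1{1-2h}\sqrt{\frac{2\nu(1+K\delta)}{n}\Big(q\log\frac{9ed}{qh^2}+x\Big)}. \tag{7}$$
The choice $q=3s$, $K=3$, $h=1/4$, $x=\Lambda+1$ yields $\|N\|_{(3s)}\le C\sqrt{\nu\Lambda/n}$.

In Model R we have $\mathrm E\hat\nu_i=\mathrm E\|\theta_i\|^2/n$, so $\mathrm EQ=0$. Each $\hat\nu_i$, and each $\|\theta u\|^2/n$ with $\|u\|=1$, is an average of $n$ independent variables of subexponential norm at most $C\nu$. Bernstein's inequality on the same nets gives
$$\|Q\|_{(3s)}\le C\nu\sqrt{\Lambda/n} \tag{8}$$
with probability at least $1-e^{-\Lambda-1}$. Therefore $\rho\triangleq\|B\|_{(3s)}\le1/4$ in (a), and $\rho\to0$ in both cases of (b).

*Convergence.* Let $F=\mathrm{supp}(w)\cup\mathrm{supp}(w_{t-1})\cup S_t$. The vector $w_t$ is a best $s$-sparse approximation of $[b_t]_F$. By Eq. (5),
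$$\|w_t-w\|\le2\|[b_t-w]_F\|\le2\rho\|w_{t-1}-w\|+2\|N+Q\|_{(3s)}\|w\| .$$
Iterating proves Eq. (6) for both updates. This gives (a).

*The last step.* For (b), put $\Delta=b_T-w$ and fix an integer $K>1+1/\eta$. Apply Eq. (7) with $h=1/L$ and $x=q$ for every $q$ with $s\le q\le Ks$. The failure probabilities sum to $o(1)$, and
$$\|N\|_{(q)}\le(1+o(1))\kappa\sqrt{q/s}.$$
By Eq. (6), $\|w_{T-1}-w\|\le C\kappa\|w\|$. So on any set of at most $s$ coordinates, $B(w_{T-1}-w)$ has norm at most $C\rho\kappa\|w\|=o(\kappa)\|w\|$. The term $Qw$ also has norm $o(\kappa)\|w\|$ there, because either $Q=0$ or Eq. (8) holds with $\nu\to0$. Splitting a set into at most $K$ such pieces, we obtain, simultaneously for all $w$,
$$\|[\Delta]_F\|^2\le(1+o(1))\,\kappa^2\|w\|^2\,\frac{|F|}{s}\quad\text{whenever }F\supseteq\mathrm{supp}(w),\ s\le|F|\le Ks. \tag{9}$$
Let $S\supseteq\mathrm{supp}(w)$ have size $s$. Taking $F=S\cup\{j\}$ proves the bound on $E_\infty$.

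*Support.* Suppose $w$ is a sign vector and $|S\setminus S_T|=m$. Pair the indices $i\in S\setminus S_T$ with the indices $j\in S_T\setminus S$. For each pair, $|\Delta_j|\ge|(b_T)_i|\ge1-|\Delta_i|$, so $\Delta_i^2+\Delta_j^2\ge1/2$. Eq. (9) with $F=S\cup S_T$ gives $m/2\le(1+o(1))\kappa^2(s+m)$. Since $\kappa\to0$, the bound on $E_0$ follows.

*Euclidean error.* Since $\|w_T\|=(1+o(1))\|w\|$, the right side of Eq. (9) is eventually at most $\tau^2|F|/(1+\eta)$. Let $J=\{j\notin S:|\Delta_j|>\tau\}$. If $|J|\ge(K-1)s$, adding $(K-1)s$ of its elements to $S$ would give $(K-1)(1+\eta)\le K$, contrary to the choice of $K$. So Eq. (9) applies to $S\cup J$, and
$$\|[\Delta]_S\|^2+\sum_{j\in J}(\Delta_j^2-\tau^2)\le s\tau^2 .$$
On $J$ we have $(|\Delta_j|-\tau)^2\le\Delta_j^2-\tau^2$. The squared error of soft thresholding is therefore at most
$$\big(\|[\Delta]_S\|+\tau\sqrt s\big)^2+s\tau^2-\|[\Delta]_S\|^2=2s\tau^2+2\tau\sqrt s\,\|[\Delta]_S\|\le4s\tau^2 .$$
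Finally, $2\tau\sqrt s=(2+2\eta+o(1))\kappa\|w\|$. □

Part (a) already gives $E_\infty\le E_2=O(\kappa)$ and $E_0=O(s\kappa^2)$ for DCSR whenever $\nu\le1$ and $\delta\le1/8$. Our main result shows that none of the three constants in part (b) can be reduced.

**Theorem 2.** *Assume Model G and (1), and fix $\eta\in(0,1)$. There is $c(\eta)>0$ such that, eventually along the sequence, the following hold for every decoder with probability at least $1-e^{-c(\eta)sL}$:*

*(a) $E_2\ge(1-\eta)\,2\kappa$.*

*(b) $E_\infty\ge(1-\eta)\kappa$, even if only the error on the first coordinate is counted.*

*(c) $E_0\ge\lfloor(1-\eta)\,2s\kappa^2\rfloor$, even if only vectors with entries in $\{0,1\}$ are counted.*

*Moreover, for every decoder there are deterministic $\delta$-R.I.P. matrices $\bar X$, with $\delta\to0$, for which these bounds hold with probability tending to one over the feature noise alone.*

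**Corollary 1.** *In Model G, let $s\to\infty$, $d/s\to\infty$ and $\nu s\to\infty$. Fix $\eta\in(0,1)$ and put*
$$n_*=4\nu s^2\log(d/s).$$
*If $n\le(1-\eta)n_*$, every decoder has $\mathrm P(E_0=0)\to0$. If $n\ge(1+\eta)n_*$, Algorithm 1 with Eq. (4) has $\mathrm P(E_0=0)\to1$. The latter also holds for DCSR in Model R when, in addition, $\delta\to0$ and $\nu\to0$.*

*Proof.* We have $2s\kappa^2=n_*/n$, and (1) holds whenever $n/n_*$ is bounded away from zero. For the upper bound, apply Theorem 1(b) with $\eta/2$. For the lower bound we may assume $n=\lfloor(1-\eta)n_*\rfloor$, because a decoder can ignore rows. Now apply Theorem 2(c). □

Theorem 2 separates uniform recovery from recovery of a fixed vector in each of the three losses.

- For a fixed sign vector in Model G, the $j$-th entry of $\hat X^{\mathrm T}y/n$ averages independent variables with mean $w_j$ and subexponential norm at most $C\sqrt{(1+\nu)s}$. So $C(1+\nu)s\log d$ samples recover its support.
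- The hard vectors in (b) have $\|w\|_1=(1+o(1))\sqrt s\|w\|$. Their coordinate error is thus at least $(1-\eta-o(1))\|w\|_1\sqrt{2\nu L/n}$.
- In Gaussian regression with independent noise of standard deviation $\sigma$, the minimax Euclidean error is asymptotically $\sigma\sqrt{2sL/n}$ when $s/d\to0$ and $s\log d/n\to0$ [Su and Candès, 2016]. Eq. (2) corresponds to $\sigma=\sqrt\nu\|w\|$, and the uniform error in (a) is twice that value.

To prove Theorem 2, we first convert failure probabilities of single vectors into a uniform failure. For $J\subset\{1,\dots,d\}$ and $1\le p\le|J|$, let $\mathcal U$ be the set of binary vectors with exactly $p$ ones, all in $J$. Put $\omega=\mathrm E\max_{u\in\mathcal U}\langle g,u\rangle$, with $g$ standard Gaussian. Taking the largest entry of $g$ in each of $p$ disjoint blocks of size $\lfloor d/s\rfloor$ shows that
$$\omega\ge(1-o(1))\,p\sqrt{2L}\qquad\text{if }|J|/p\ge d/s\to\infty. \tag{10}$$

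**Lemma 3.** *Let $Z$ be a standard Gaussian $n\times d$ matrix, let $v\in\mathbb R^d$ vanish on $J$, and put $R^2=\|v\|^2+p$. Let $F_u\subset\mathbb R^n$, $u\in\mathcal U$, be measurable. Suppose that $\mathrm P(Z(v+u)\in F_u)\ge\bar\Phi(t)$ for at least a fraction $e^{-H}$ of all $u$. Then*
$$\mathrm P\big(Z(v+u)\notin F_u\text{ for all }u\big)\le\exp\Big(-\frac12\Big(\frac\omega R-t-2\sqrt{2H}\Big)_+^2\Big).$$

*Proof.* Let $U\subset\mathcal U$ be the set on which the hypothesis holds. The vectors $Z(v+u)/R$ are standard Gaussian, with correlations $(\|v\|^2+\langle u,u'\rangle)/R^2\ge0$. Apply Lemma 2 to the complements of the sets $F_u/R$, $u\in U$. Each has measure at most $1-\bar\Phi(t)$. With $g$ the first row of $Z$, the probability in question is therefore at most
$$\mathrm P\Big(\max_{u\in U}\langle g,v+u\rangle/R\le t\Big). \tag{11}$$

Let $f(g)=\max_{u\in\mathcal U}\langle g,u\rangle-\max_{u\in U}\langle g,u\rangle$. This function is nonnegative and $2\sqrt p$-Lipschitz. By symmetry, the maximizer over $\mathcal U$ is uniformly distributed, so $\mathrm P(f=0)\ge e^{-H}$. Lemma 1(i) gives $e^{-H}\le e^{-(\mathrm Ef)^2/(8p)}$, and hence $\mathrm Ef\le2R\sqrt{2H}$.

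The maximum in Eq. (11) thus has mean at least $\omega/R-2\sqrt{2H}$. It is $1$-Lipschitz, so Lemma 1(i) completes the proof. □

Lemma 3 makes precise the claim in Section 1 about union bounds. Condition on $X$ and take $v=0$, $p=s$ and $J=\{1,\dots,d\}$. Suppose a decoder fails with probability at least $e^{-\alpha sL}$, for fixed $\alpha<1$, on a fraction $e^{-o(sL)}$ of the binary vectors. Then it succeeds on all of them with probability at most $\exp(-((1-\sqrt\alpha)^2-o(1))sL)$, however failure is defined.

The next lemma supplies such failure probabilities.

**Lemma 4.** *In Model G, let $\mathcal V$ be a finite set of vectors of equal norm that vanish on $J$. Let $R^2=\|v\|^2+p$ for $v\in\mathcal V$, and let $v_0\in\mathbb R^d$. Suppose that for each $u\in\mathcal U$, every possible output is wrong for at least one of the vectors $v+u$, $v\in\mathcal V$. Then, given $X$, any decoder is right on all these vectors with probability at most*
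$$\exp\Big(-\frac12\Big(\frac\omega R-\max_{v\in\mathcal V}\frac{\|A(v-v_0)\|}{R\sqrt\nu}-3\sqrt{2\log|\mathcal V|}\Big)_+^2\Big).$$

*Proof.* Condition also on the seed, and put $H=\log|\mathcal V|$. Let $W_{v,u}$ be the set of $\tilde y$ at which the output is wrong for $v+u$. For fixed $u$ these sets cover $\mathbb R^n$. Hence one of them, say $W_{v(u),u}$, has measure at least $e^{-H}\ge\bar\Phi(\sqrt{2H})$ under $\mathcal N(A(v_0+u)/\sqrt\nu,R^2I)$.

By Eq. (2), the observation generated by $v(u)+u$ has law $\mathcal N(A(v(u)+u)/\sqrt\nu,R^2I)$. By Lemma 1(iii), the decoder fails on this vector with probability at least $\bar\Phi(t)$, where
$$t=\sqrt{2H}+\max_{v\in\mathcal V}\frac{\|A(v-v_0)\|}{R\sqrt\nu}.$$
Some $v$ equals $v(u)$ for at least a fraction $e^{-H}$ of all $u$. Apply Lemma 3 to this $v$, with $F_u=W_{v,u}-A(v+u)/\sqrt\nu$. □

*Proof of Theorem 2.* Condition on $X$ and the seed. Outside an event of probability $e^{-\Lambda}$, the matrix $A$ is $\delta$-R.I.P. with $\delta=C\sqrt{\Lambda/n}\to0$. We assume this from now on. The remaining randomness is $Z$.

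*Part (b).* Take $J=\{2,\dots,d\}$, $p=s-1$, $\mathcal V=\{\pm ae_1\}$ and $v_0=0$. Choose $a>0$ so that $a/R=(1-\eta)\kappa$, where $R^2=a^2+s-1=(1+o(1))s$. Call an output wrong if $|\hat w_1-w_1|\ge a$. Every output is wrong for at least one of the two signs.

By Eq. (10), $\omega/R\ge(1-o(1))\sqrt{2sL}$. On the other hand,
$$\frac{a\|Ae_1\|}{R\sqrt\nu}\le(1-\eta)\kappa\sqrt{(1+\delta)n/\nu}=(1-\eta+o(1))\sqrt{2sL}.$$
By Lemma 4, the decoder is never wrong with probability at most $e^{-(\eta^2-o(1))sL}$.

*Part (c).* Let $m=\lfloor(1-\eta)2s\kappa^2\rfloor=o(s)$. We may assume $m\ge1$. Take $J=\{2m+1,\dots,d\}$ and $p=s-m$. Let $\mathcal V$ consist of the binary vectors with $m$ ones, all among the first $2m$ coordinates. Let $v_0$ equal $1/2$ on these $2m$ coordinates and zero elsewhere. Call $\hat S$ wrong if it misses at least $m$ support indices.

Fix $u$, and suppose $\hat S$ contains $j$ of the first $2m$ indices. Some $v\in\mathcal V$ has $\min(m,2m-j)$ ones outside $\hat S$. Since $|\hat S|\le s$, the vector $u$ has at least $(j-m)_+$ ones outside $\hat S$. These counts sum to $m$, so Lemma 4 applies.

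Here $R^2=s$, $\log|\mathcal V|\le2m=o(sL)$, and $\omega/R\ge(1-o(1))\sqrt{2sL}$. Since $\|v-v_0\|^2=m/2$,
$$\frac{\|A(v-v_0)\|^2}{R^2\nu}\le\frac{(1+\delta)nm}{2s\nu}\le(1+\delta)(1-\eta)\,2sL .$$
So $\mathrm P(E_0<m)\le\exp(-((1-\sqrt{1-\eta})^2-o(1))sL)$.

*Part (a).* The hard vectors now have one large entry and $s-1$ small ones. The small entries are placed where the noise generated by the large entry cancels half of their signal.

Fix $\alpha,\beta\in(0,1)$ with $\beta\sqrt{1-\alpha}>1-\eta$. Take $p=s-1$ disjoint blocks of size $\ell=\lfloor d/s\rfloor$ in $\{2,\dots,d\}$. Let $\mathcal B$ be the set of binary vectors with a single one in each block and no other ones. For $u\in\mathcal B$ define
$$w_u=e_1+2au,\qquad a=\beta\kappa/\sqrt s,\qquad R^2=\|w_u\|^2=1+4a^2p=1+o(1).$$
Put $\mu(x)=aAx/\sqrt\nu$. For every $2s$-sparse $x$,
$$(1-\delta)\,2\beta^2L\|x\|^2\le\|\mu(x)\|^2\le(1+\delta)\,2\beta^2L\|x\|^2. \tag{12}$$

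Call the decoder right for $u$ if its output on the labels of $w_u$ satisfies $\|\hat w-w_u\|^2\le(1-\alpha)4a^2p$. Let $\mathcal E$ be the event that it is right for every $u\in\mathcal B$. Outside $\mathcal E$ we have $E_2\ge(\beta\sqrt{1-\alpha}-o(1))2\kappa$, so it suffices to bound $\mathrm P(\mathcal E)$.

Let $\mathrm P_u$ be the law of $Z$ after its first column is shifted to have mean $-\mu(u)$. Under $\mathrm P_u$, the observation generated by $w_u$ satisfies
$$Y\triangleq\tilde y-Ae_1/\sqrt\nu\sim\mathcal N(\mu(u),R^2I),$$
whereas its mean under $\mathrm P$ is $2\mu(u)$.

*Step 1: decoding fails under the shifted laws.* We show that for some $c=c(\alpha,\beta)>0$,
$$\frac1{|\mathcal B|}\sum_{u\in\mathcal B}\mathrm P_u(\text{right for }u)\le e^{-csL}. \tag{13}$$
Let $\hat u=(\hat w-e_1)/(2a)$, a function of $Y$. Put $\Gamma=\{j:\hat u_j\ge\alpha/4\}$ if $\|\hat u\|\le2\sqrt p$, and $\Gamma=\emptyset$ otherwise. Then always $|\Gamma|\le64p/\alpha^2$.

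If the decoder is right, then $\|\hat u-u\|^2\le(1-\alpha)p$, so $\|\hat u\|\le2\sqrt p$. In that case $\Gamma$ contains at least $q=\lceil\alpha p/2\rceil$ ones of $u$, since otherwise
$$\|\hat u-u\|^2>(1-\alpha/2)(1-\alpha/4)^2p\ge(1-\alpha)p .$$
So there is a set $\mathcal I$ of $q$ blocks such that the part $x$ of $u$ in those blocks is supported in $\Gamma$.

Fix $\mathcal I$, draw $u$ uniformly, and condition on $u-x$. Then $x$ is uniform over $\ell^q$ values, and $Y-\mu(u-x)$ has law $\mathbb Q_x=\mathcal N(\mu(x),R^2I)$. Let $\mathbb Q_0=\mathcal N(0,R^2I)$, and let $D_x$ be the event $\mathrm{supp}(x)\subset\Gamma$. Splitting according to the likelihood ratio,
$$\mathbb Q_x(D_x)\le\mathbb Q_x\Big(\log\frac{d\mathbb Q_x}{d\mathbb Q_0}>\beta qL\Big)+e^{\beta qL}\,\mathbb Q_0(D_x).$$

Under $\mathbb Q_x$ the log likelihood ratio is $\mathcal N(\lambda/2,\lambda)$, where $\lambda=\|\mu(x)\|^2/R^2\le(1+\delta)2\beta^2qL$. So the first term is at most $\exp(-((1-\beta)^2/4-o(1))qL)$.

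Each observation lies in at most $2^{64p/\alpha^2}$ of the events $D_x$. So the second term, averaged over $x$, is at most
$$e^{\beta qL}\,\ell^{-q}\,2^{64p/\alpha^2}=e^{-(1-\beta-o(1))qL}.$$
There are at most $2^p=e^{o(sL)}$ choices of $\mathcal I$. Summing over them proves Eq. (13).

*Step 2: the mixture of the shifted laws has density that is rarely small.* With $g=-Ze_1$, the density of $|\mathcal B|^{-1}\sum_u\mathrm P_u$ relative to $\mathrm P$ is
$$\mathcal L(g)=\ell^{-p}\sum_{u\in\mathcal B}\exp\big(\langle g,\mu(u)\rangle-\|\mu(u)\|^2/2\big).$$
Put $\gamma^2=(1-\delta)2\beta^2L$. By Eq. (12), $\|\mu(u)-\mu(u')\|\ge\gamma\|u-u'\|$. For a standard Gaussian $g'\in\mathbb R^d$, Lemma 1(iv) gives
$$\mathrm E\log\sum_{u}e^{\langle g,\mu(u)\rangle}\ge\mathrm E\log\sum_ue^{\gamma\langle g',u\rangle}=p\,\mathrm E\log\sum_{j\le\ell}e^{\gamma g'_j}.$$

The number of $j\le\ell$ with $g'_j\ge\gamma$ is binomial, with mean $\ell\bar\Phi(\gamma)=e^{(1-\beta^2+o(1))L}\to\infty$. Hence, with probability at least $1/2$,
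$$\log\sum_{j\le\ell}e^{\gamma g'_j}\ge\gamma^2+\log\frac{\ell\bar\Phi(\gamma)}2=(1+\beta^2-o(1))L .$$
The left side is $\gamma$-Lipschitz and $\gamma=o(L)$. By Lemma 1(i), its expectation is also at least $(1+\beta^2-o(1))L$. Therefore
$$\mathrm E\log\mathcal L\ge p(1+\beta^2-o(1))L-p\log\ell-(1+\delta)\beta^2pL\ge-o(sL).$$
By Eq. (12), $\log\mathcal L$ is eventually $\sqrt{3sL}$-Lipschitz. Lemma 1(i) now gives
$$\mathrm P(\mathcal L<e^{-csL/2})\le e^{-(c^2/24-o(1))sL}. \tag{14}$$

*Step 3: change of measure.* By Eq. (13), $\mathrm E[\mathcal L\mathbf 1_{\mathcal E}]=|\mathcal B|^{-1}\sum_u\mathrm P_u(\mathcal E)\le e^{-csL}$. Hence
$$\mathrm P(\mathcal E)\le\mathrm P(\mathcal L<e^{-csL/2})+e^{csL/2}\,\mathrm E[\mathcal L\mathbf 1_{\mathcal E}]\le e^{-(c^2/24-o(1))sL}+e^{-csL/2},$$
by Eq. (14). This proves (a).

*Deterministic centers.* By Lemma 1(ii), $\bar X$ is itself $C\sqrt{\Lambda/n}$-R.I.P. with probability at least $1/2$. Averaging over $\bar X$ gives one such matrix for which the conditional probability of the exceptional event is at most $2e^{-c(\eta)sL}$. □

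**Remark 2** Designing the matrix does not avoid the support threshold. Suppose we observe $(A+\sqrt\nu Z)w$, where $Z$ is standard Gaussian and $A$ is any known matrix with column norms at most $\sqrt n$. The proof of Lemma 4 applies unchanged. By averaging, two columns satisfy $\|A_i-A_j\|^2\le2nd/(d-1)$. Use them as the first two coordinates in part (c), with $m=1$. As $s\to\infty$ and $d/s\to\infty$, uniform support recovery then fails with probability tending to one whenever $n\le(1-\eta)4\nu s^2L$.

## 6 Conclusion

For Gaussian clustered features in regime (1), we determined the leading constants of uniform sparse recovery in three losses. At a fixed noise level, the second factor of $s$ in the analysis of density correction is unnecessary for Euclidean accuracy. It is unavoidable for recovering all supports, where the threshold is $4\nu s^2\log(d/s)$. Density correction reaches this threshold on nearly isometric centers when $1/s\ll\nu\ll1$.

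Two questions remain. For deterministic centers with fixed $\nu\le1$ and $\delta\le1/8$, our bounds match only up to an absolute constant. Also, the lower bounds use Gaussian feature noise, and we do not know which other noise laws admit an analogue of Lemma 3.

## References

[Acharya *et al.*, 2017] J. Acharya, A. Bhattacharyya, and P. Kamath. Improved bounds for universal one-bit compressive sensing. In *ISIT*, 2017.

[Achlioptas and Coja-Oghlan, 2008] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. In *FOCS*, 2008.

[Belloni *et al.*, 2017] A. Belloni, M. Rosenbaum, and A. B. Tsybakov. Linear and conic programming estimators in high dimensional errors-in-variables models. *Journal of the Royal Statistical Society, Series B*, 79(3), 2017.

[Blumensath and Davies, 2009] T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis*, 27(3), 2009.

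[Carroll *et al.*, 2006] R. J. Carroll, D. Ruppert, L. A. Stefanski, and C. M. Crainiceanu. *Measurement Error in Nonlinear Models*. Chapman and Hall, second edition, 2006.

[Chatterjee, 2005] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. *arXiv:math/0510424*, 2005.

[Chen and Caramanis, 2013] Y. Chen and C. Caramanis. Noisy and missing data regression: Distribution-oblivious support recovery. In *ICML*, 2013.

[Chen *et al.*, 2026] Z. Chen, J. Li, K. Tian, and Y. Zhu. Separating oblivious and adaptive models of variable selection. *arXiv:2602.16568*, 2026.

[Derrida, 1981] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24(5), 1981.

[Donoho and Johnstone, 1994] D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, 99, 1994.

[Herman and Strohmer, 2010] M. A. Herman and T. Strohmer. General deviants: An analysis of perturbations in compressed sensing. *IEEE Journal of Selected Topics in Signal Processing*, 4(2), 2010.

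[Lin *et al.*, 2015] M. Lin, Z. Lan, and A. G. Hauptmann. Density corrected sparse recovery when R.I.P. condition is broken. In *IJCAI*, 2015.

[Loh and Wainwright, 2012] P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *The Annals of Statistics*, 40(3), 2012.

[Neeman, 2014] J. Neeman. A multidimensional version of noise stability. *Electronic Communications in Probability*, 19, 2014. arXiv:1307.8082.

[Reeves *et al.*, 2019] G. Reeves, J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. In *COLT*, 2019.

[Rosenbaum and Tsybakov, 2013] M. Rosenbaum and A. B. Tsybakov. Improved matrix uncertainty selector. *IMS Collections*, 9, 2013. arXiv:1112.4413.

[Su and Candès, 2016] W. Su and E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *The Annals of Statistics*, 44(3), 2016.

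[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
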